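\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}
\title{\bf Sharp bounds on the relative treatment effect for every level of dependence between the potential outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lu, Zhang and Ding (2020) found the sharp bounds on the relative treatment effect $\gamma=\pr\{Y_i(1)>Y_i(0)\}-\pr\{Y_i(1)<Y_i(0)\}$ for ordinal outcomes with unrestricted dependence. At the other extreme, independent potential outcomes give a single value $\gamma_I$. We solve the cases in between. For every cap $\rho$ on the mutual information of the potential outcomes, we express each sharp bound by elementary formulas in two scalars, whatever the number of categories. The bound equals that of Lu, Zhang and Ding once $\rho$ reaches an explicit threshold. Below the threshold it is strictly tighter, and we give the unique joint distribution attaining it. The solution extends to arbitrary real-valued outcomes. We also find the largest possible value of $|\gamma-\gamma_I|$ over all marginal distributions. It is at most $(2\rho/3)^{1/2}$, and the constant $2/3$ is optimal.
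\end{abstract}

\section{Causal inference with ordinal outcomes and limited dependence}

Let $Y_i(1)$ and $Y_i(0)$ be the treated and control potential outcomes of unit $i$, recorded on a scale $0,\ldots,J-1$ on which higher is better, with $J\ge3$. Write $p_{kl}=\pr\{Y_i(1)=k,Y_i(0)=l\}$ and $\bm P=(p_{kl})$. A randomized experiment identifies only the row sums $p_{k+}$ and the column sums $p_{+l}$, some of which may be zero. These do not in general determine the relative treatment effect $\gamma$, but they do determine its value $\gamma_I$ under independence:
\[
\gamma=\sum_{k,l}\sgn(k-l)\,p_{kl},\qquad \gamma_I=\sum_{k,l}\sgn(k-l)\,p_{k+}p_{+l}.
\]

Agresti and Kateri (2017) based their analysis on $\gamma_I$, which can differ from $\gamma$ even in sign (Hand, 1992). Lu, Ding and Dasgupta (2018) gave sharp bounds on the probabilities of benefit and of harm separately. Lu, Zhang and Ding (2020, Theorem 1) proved that the sharp upper bound on their difference is
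\begin{equation}\label{eq:lzd}
\gamma_U=\min_{1\le j\le J-1}\ \min_{1\le m\le J-j}\delta_{jm},\qquad
\delta_{jm}=\sum_{k\ge j}p_{k+}+\sum_{k\ge j+m}p_{k+}+\sum_{l\le j-2}p_{+l}-\sum_{l\ge j+m-1}p_{+l}.
\end{equation}
Gabriel, Sachs and Jensen (2024) obtained bounds for confounded and imperfectly randomized studies. Such bounds are often wide, and recent work has turned to restrictions on the dependence. Mandel and Rodan (2026) showed that standard notions of positive dependence do not make the probability of benefit under independence a valid lower bound, and proposed a condition that does. He and Li (2026) identified $\gamma$ under a specified parametric copula. Loginov (2026) studied the worst-case error of assuming independence for general functions of two ordinal variables.

We limit the amount of dependence and leave its form free. For $0\le\rho\le\infty$, the sharp upper bound is
\begin{equation}\label{eq:program}
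\begin{aligned}
\gamma_U(\rho)=\max_{\bm P}\quad&\sum_{k,l}\sgn(k-l)\,p_{kl}\\
\text{subject to}\quad&\sum_lp_{kl}=p_{k+},\qquad\sum_kp_{kl}=p_{+l},\qquad p_{kl}\ge0,\\
&I(\bm P)=\sum_{k,l}p_{kl}\log\frac{p_{kl}}{p_{k+}p_{+l}}\le\rho,
\end{aligned}
\end{equation}
and $\gamma_L(\rho)$ denotes the minimum. Thus $\gamma_U(0)=\gamma_I$ and $\gamma_U(\infty)=\gamma_U$. The cap $\rho$ on the mutual information $I$ is a sensitivity parameter, which the data processing inequality helps to calibrate. If the potential outcomes are independent given a latent variable with $r$ levels, then $I\le\log r$. If they arise by grouping a bivariate normal pair with correlation $r$, then $I\le-\frac12\log(1-r^2)$.

Problem \eqref{eq:program} is an entropic optimal transport problem. It is well known that such problems are solved by rescaling the rows and columns of an exponential kernel (Csisz\'ar, 1975), and Glasserman and Yang (2018) used this to interpolate between independence and worst-case dependence. Here the rescaled kernel is a log-linear model with triangle parameters (Goodman, 1972). Its $2J$ scaling factors are ordinarily computed by iteration. Product formulas are known when one triangle of the table is forced to be empty (Bishop and Fienberg, 1969; Butucea et al., 2018), and a combinatorial relative is the factorization theorem for Ferrers boards (Goldman, Joichi and White, 1975). We solve the scaling equations when benefit, harm and ties all occur, by showing that they have a conserved quantity. To our knowledge this solution and the resulting bounds are new. Our proof does not use \eqref{eq:lzd}, and recovers it as the limiting case.

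Section \ref{sec:main} states the bounds. Section \ref{sec:inference} treats estimation, and Section \ref{sec:application} revisits a randomized trial. All proofs are in the Supporting Information that follows the references.

\section{Main results: Sharp bounds on $\gamma$ under an information cap}\label{sec:main}

\subsection{Notation}

For $k=0,\ldots,J-1$, put
\[
\Delta_k=\pr\{Y_i(1)\ge k\}-\pr\{Y_i(0)\ge k\},\qquad d_k=\pr\{Y_i(1)\le k\}-\pr\{Y_i(0)<k\}.
\]
Let $z_0=\max_k(-\Delta_k)\ge0$, and let $d_{(1)}\ge d_{(2)}\ge\cdots$ be the ordered $d_k$'s. The event $A_k=\{Y_i(1)\le k\le Y_i(0)\}$ has probability at least $d_k$. A unit that benefits lies in none of these events, and a tied unit lies in only one. For $j\ne k$, the indicators of $A_j$ and $A_k$ therefore sum to at most $1-\sgn\{Y_i(1)-Y_i(0)\}$, and
\begin{equation}\label{eq:loose}
\gamma\le1-d_j-d_k .
\end{equation}
Since $\delta_{jm}=1-d_{j-1}-d_{j+m-1}$, the minimum in \eqref{eq:lzd} equals $\gamma^*=1-d_{(1)}-d_{(2)}$.

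Our bounds involve two scalars, $\theta>0$ and $z>z_0$. Set $\omega=1/(1+e^\theta)$ and
\begin{equation}\label{eq:t}
t_k=\frac{\{a_k^2+4\omega(1-\omega)p_{k+}p_{+k}\}^{1/2}-a_k}{2(1-\omega)},\qquad a_k=z-d_k+\omega(p_{k+}+p_{+k}).
\end{equation}
This is the familiar formula for a cell of a $2\times2$ table with given margins and odds ratio $\omega$ (Plackett, 1965). It solves
\begin{equation}\label{eq:local}
t_k(z-d_k+t_k)=\omega(p_{k+}-t_k)(p_{+k}-t_k).
\end{equation}
With $0/0=0$ and $\alpha_0=1$, define
\[
T=\sum_kt_k,\qquad\alpha_k=\prod_{j<k}\frac{z-d_j+t_j}{z+\Delta_j},\qquad
f_k=\Big(1-\frac{t_k}{p_{k+}}\Big)\frac{\alpha_k}{z+\Delta_k},\qquad
g_l=\Big(1-\frac{t_l}{p_{+l}}\Big)\frac1{\alpha_{l+1}}.
\]
The categories are linked by the single equation
\begin{equation}\label{eq:closing}
\prod_{k=0}^{J-1}\frac{z-d_k+t_k}{z+\Delta_k}=e^{-2\theta}.
\end{equation}
Finally, write $\ell(x)=x\log x$, with $\ell(0)=0$, and $x^+=\max(x,0)$. For a vector $\bm t=(t_k)$ let
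\[
K(z,\bm t)=\sum_k\big\{\ell(t_k)+\ell(p_{k+}-t_k)+\ell(p_{+k}-t_k)+\ell(z-d_k+t_k)-\ell(p_{k+})-\ell(p_{+k})-\ell(z+\Delta_k)\big\},
\]
and define the threshold
\begin{equation}\label{eq:threshold}
\rho^*=\min\big\{K(z,\bm t):\ \max(z_0,d_{(3)})\le z\le d_{(2)},\ \ t_k=(d_k-z)^+\text{ for all }k\big\}.
\end{equation}

\subsection{Main theorem, corollary and remarks}

\begin{theorem}\label{thm:main}
For each $\theta>0$, the left side of \eqref{eq:closing} is strictly increasing in $z$, and the equation has exactly one root $z>z_0$. At this root, let
\begin{align}
\gamma_\theta&=\coth\theta-2z-(1-\omega)T,\label{eq:gamma}\\
\rho_\theta&=\theta\coth\theta-\log(2\sinh\theta)-\{\ell(\omega)+\ell(1-\omega)\}T+K(z,\bm t).\label{eq:rho}
\end{align}
\begin{enumerate}
\item[(a)] The sharp upper bound at $\rho=\rho_\theta$ is $\gamma_U(\rho_\theta)=\gamma_\theta$. The only feasible matrix attaining it is
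\begin{equation}\label{eq:matrix}
p_{kl}=p_{k+}\,p_{+l}\,f_k\,g_l\,\frac{e^{\theta\,\sgn(k-l)}}{2\sinh\theta}.
\end{equation}
\item[(b)] Both $\rho_\theta$ and $\gamma_\theta$ are continuous and nondecreasing in $\theta$. The pair $(\rho_\theta,\gamma_\theta)$ tends to $(0,\gamma_I)$ as $\theta\to0$ and to $(\rho^*,\gamma^*)$ as $\theta\to\infty$. Hence (a) covers every $0<\rho<\rho^*$.
\item[(c)] We have $\gamma_U(\rho)<\gamma^*$ if $\rho<\rho^*$, and $\gamma_U(\rho)=\gamma^*$ if $\rho\ge\rho^*$.
\end{enumerate}
\end{theorem}

Part (c) with $\rho=\infty$ is \eqref{eq:lzd}. It also shows that $\rho^*$ is the least mutual information of any joint distribution attaining \eqref{eq:lzd}. For a prescribed $\rho<\rho^*$, one has to solve two monotone scalar equations, \eqref{eq:closing} and $\rho_\theta=\rho$. Everything else is explicit.

\begin{corollary}\label{cor:lower}
Let $\gamma_U'(\rho)$ be the bound in Theorem \ref{thm:main} after the two marginal distributions are interchanged. Then $\gamma_L(\rho)=-\gamma'_U(\rho)$, and every value in $[\gamma_L(\rho),\gamma_U(\rho)]$ is attained under the constraints in \eqref{eq:program}.
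\end{corollary}

\begin{remark}
Take $J=3$, uniform marginals and $\theta=\log8$. Then $\omega=1/9$, $z=1/3$ and $t_k=1/12$, which give
\[
\bm P=\frac1{21}\begin{pmatrix}2&1&4\\4&2&1\\1&4&2\end{pmatrix},\qquad\gamma_\theta=\frac17,\qquad\rho_\theta\approx0.143 .
\]
Here $\gamma^*=1/3$ and $\rho^*=\log3$. The unrestricted bound thus requires each potential outcome to determine the other.
\end{remark}

\begin{remark}\label{rem:weights}
Harm may be weighted differently from benefit. For $\kappa>0$, replace the right side of \eqref{eq:closing} by $b=e^{-(1+\kappa)\theta}$ and take $\omega=(e^{-\theta}-b)/(1-b)$. Lemma \ref{le:coupling} then gives a joint distribution and its probabilities of benefit and of a tie. It uniquely maximizes $\pr\{Y_i(1)>Y_i(0)\}-\kappa\,\pr\{Y_i(1)<Y_i(0)\}$ among joint distributions with the same marginals and no larger mutual information.
\end{remark}

\subsection{General ordered outcomes}\label{sec:general}

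Now let $Y_i(1)$ and $Y_i(0)$ have arbitrary distribution functions $F$ and $G$ on the real line. Then $I$ is the Kullback--Leibler divergence of the joint distribution from $F\otimes G$, and $\gamma_U(\rho)$ is a supremum. Let $p(s)$ and $q(s)$ be the jumps of $F$ and $G$ at $s$, and let $F^c$ be the continuous part of $F$. Put
\[
z_0=\sup_s\{F(s)-G(s)\},\qquad d(s)=F(s)-G(s-),\qquad n(s)=z+G(s)-F(s).
\]
Define $t(s)$ by \eqref{eq:t}, with $p(s),q(s),d(s)$ in place of $p_{k+},p_{+k},d_k$. Let $T=\sum_st(s)$ and
\begin{gather*}
\alpha(s)=\exp\Big(-\int_{-\infty}^s\frac{\dd F^c}{n}\Big)\prod_{r\le s:\ p(r)>0}\frac{z-d(r)+t(r)}{n(r-)},\\
f(s)=\Big\{1-\frac{t(s)}{p(s)}\Big\}\frac{\alpha(s-)}{n(s-)},\qquad g(s)=\Big\{1-\frac{t(s)}{q(s)}\Big\}\frac1{\alpha(s)}.
\end{gather*}

\begin{theorem}\label{thm:general}
For each $\theta>0$, the equation $\alpha(\infty)=e^{-2\theta}$ has exactly one root $z>z_0$. At this root define $\gamma_\theta$ by \eqref{eq:gamma}, and let
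\begin{equation}\label{eq:rho-general}
\rho_\theta=\theta\gamma_\theta-\log(2\sinh\theta)+\int\log f\,\dd F+\int\log g\,\dd G .
\end{equation}
Then (a)--(c) of Theorem \ref{thm:main} hold with
\[
\gamma^*=1-\sup_{r<s}\{d(r)+d(s)\},\qquad\rho^*=\lim_{\theta\to\infty}\rho_\theta\in[0,\infty].
\]
The attaining distribution in (a) has density $f(x)g(y)e^{\theta\,\sgn(x-y)}/(2\sinh\theta)$ with respect to $F\otimes G$.
\end{theorem}

\begin{remark}\label{rem:continuous}
If $F$ and $G$ are continuous, the curve of bounds is traced by $z>z_0$ with no equation to solve:
\[
\theta=\frac12\int\frac{\dd F}{z+G-F},\qquad\gamma_\theta=\coth\theta-2z,
\]
\[
\rho_\theta=\theta\coth\theta-\log(2\sinh\theta)-1-\int\log(z+G-F)\,\dd F .
\]
The sharp lower bound on $\pr\{Y_i(1)\le Y_i(0)\}$ under $I\le\rho_\theta$ is then $z-1/(e^{2\theta}-1)$. As $z\downarrow z_0$, it tends to the bound $\sup(F-G)$ of Makarov (1982). Shifting $G$ gives the pointwise sharp bounds on the distribution function of $Y_i(1)-Y_i(0)$.
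\end{remark}

\subsection{A sharp bound over all marginal distributions}

The next theorem gives the largest error that an analysis assuming independence can make.

\begin{theorem}\label{thm:universal}
Let $F$ and $G$ be arbitrary.
\begin{enumerate}
\item[(a)] Suppose that the joint distribution has a density with respect to $F\otimes G$, as it always does for ordinal outcomes. Let $R$ and $R'$ be the values of this density at two independent draws from $F\otimes G$. Then
\[
|\gamma-\gamma_I|\le\tfrac12E|R-R'|.
\]
For every distribution of $R$ on $[0,\infty)$ with mean one, some joint distribution gives equality.
\item[(b)] If $I\le\rho$, where $0<\rho<\infty$, then
\begin{equation}\label{eq:universal}
|\gamma-\gamma_I|\le\inf_{\theta>0}\frac1\theta\Big(\rho+\log\frac{\sinh\theta}{\theta}\Big)\le\Big(\frac{2\rho}3\Big)^{1/2}.
\end{equation}
The first bound is attainable whenever $F=G$ is continuous, and it is approached by ordinal outcomes with uniform marginals as $J\to\infty$. The constant $2/3$ cannot be reduced.
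\end{enumerate}
\end{theorem}

The bound in (a) is the Gini coefficient of $R$. For comparison with (b), Pinsker's inequality gives only $|\gamma-\gamma_I|\le(2\rho)^{1/2}$. By \eqref{eq:universal}, the sign reversal described by Hand (1992) cannot occur when $I<3\gamma_I^2/2$.

\section{Statistical modeling and inference}\label{sec:inference}

\subsection{Point estimation and covariates}

We return to ordinal outcomes. Substituting estimated marginal probabilities into Theorem \ref{thm:main} gives estimated bounds. With pretreatment covariates $\bm W_i$, one can instead cap the average mutual information of the potential outcomes given $\bm W_i$. Compute $\gamma_\theta(\bm W_i)$ and $\rho_\theta(\bm W_i)$ from the conditional marginals. If $\theta>0$ solves $E\{\rho_\theta(\bm W_i)\}=\rho$, then the sharp upper bound is $E\{\gamma_\theta(\bm W_i)\}$. This follows by averaging identity \eqref{eq:identity} below over $\bm W_i$. One value of $\theta$ therefore serves all covariate strata.

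\subsection{Confidence intervals}

The minimum in \eqref{eq:lzd} is not differentiable where its minimizing term changes. Below the threshold $\rho^*$ this difficulty disappears, as one expects from the limit theory of regularized transport (Klatt, Tameling and Munk, 2020).

\begin{corollary}\label{cor:clt}
Suppose that all marginal probabilities are positive and $0<\rho<\rho^*$. Let $\widehat\gamma_U(\rho)$ be the plug-in estimator from independent random samples of $N_1$ treated and $N-N_1$ control units, with $N_1/N\to\pi\in(0,1)$. Then $N^{1/2}\{\widehat\gamma_U(\rho)-\gamma_U(\rho)\}$ is asymptotically normal with mean zero and variance
\[
\frac1{\theta^2}\left[\frac{\mathrm{var}\{\log f_{Y_i(1)}\}}{\pi}+\frac{\mathrm{var}\{\log g_{Y_i(0)}\}}{1-\pi}\right],\qquad\text{where }\rho_\theta=\rho .
\]
\end{corollary}

When this variance is positive, its plug-in estimate yields a Wald confidence limit.

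\section{Application to a randomized experiment}\label{sec:application}

Lu, Zhang and Ding (2020) analyzed the sexual assault resistance trial of Senn et al.\ (2015). From the worst category to the best, the counts are $(23,15,48,67,121,177)$ under treatment and $(42,40,62,103,184,11)$ under control. They give $\widehat\gamma_I=0.39$ and the unrestricted bounds $[0.03,0.90]$.

The minimum in \eqref{eq:threshold} occurs near $z=0.043$ and equals $\widehat\rho^{\,*}=1.15$. Reaching $0.90$ thus takes as much information as a bivariate normal pair with correlation about $0.95$. Under the cap $\rho=0.1$, which corresponds to a normal correlation of $0.43$, the estimated sharp bounds are $[0.22,0.56]$. Under the same cap, the square-root bound in \eqref{eq:universal} gives $[0.13,0.64]$ and Pinsker's inequality gives $[-0.06,0.83]$. These intervals are point estimates and do not include sampling error.

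\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Agresti, A. and Kateri, M. (2017). Ordinal probability effect measures for group comparisons in multinomial cumulative link models. \emph{Biometrics} 73, 214--219.
\item Bishop, Y. M. M. and Fienberg, S. E. (1969). Incomplete two-dimensional contingency tables. \emph{Biometrics} 25, 119--128.
\item Butucea, C., Delmas, J.-F., Dutfoy, A. and Fischer, R. (2018). Maximum entropy distribution of order statistics with given marginals. \emph{Bernoulli} 24, 115--155.
\item Csisz\'ar, I. (1975). $I$-divergence geometry of probability distributions and minimization problems. \emph{Ann. Probab.} 3, 146--158.
\item Gabriel, E. E., Sachs, M. C. and Jensen, A. K. (2024). Sharp symbolic nonparametric bounds for measures of benefit in observational and imperfect randomized studies with ordinal outcomes. \emph{Biometrika} 111. arXiv:2305.10555.
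\item Gill, R. D. and Johansen, S. (1990). A survey of product-integration with a view toward application in survival analysis. \emph{Ann. Statist.} 18, 1501--1555.
\item Glasserman, P. and Yang, L. (2018). Bounding wrong-way risk in CVA calculation. \emph{Math. Finance} 28, 268--305.
\item Goldman, J. R., Joichi, J. T. and White, D. E. (1975). Rook theory I. Rook equivalence of Ferrers boards. \emph{Proc. Amer. Math. Soc.} 52, 485--492.
\item Goodman, L. A. (1972). Some multiplicative models for the analysis of cross classified data. \emph{Proc. Sixth Berkeley Symp. Math. Statist. Probab.} 1, 649--696.
\item Hand, D. J. (1992). On comparing two treatments. \emph{Amer. Statist.} 46, 190--192.
\item He, P. and Li, F. (2026). Causal inference with ordinal outcomes: copula-based identification, estimation and sensitivity analysis. arXiv:2605.11415.
\item Klatt, M., Tameling, C. and Munk, A. (2020). Empirical regularized optimal transport: statistical theory and applications. \emph{SIAM J. Math. Data Sci.} 2, 419--443.
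\item Loginov, K. V. (2026). Worst-case bias of the independence assumption for functions of two ordinal variables. arXiv:2611.24439.
\item Lu, J., Ding, P. and Dasgupta, T. (2018). Treatment effects on ordinal outcomes: causal estimands and sharp bounds. \emph{J. Educ. Behav. Stat.} 43, 540--567.
\item Lu, J., Zhang, Y. and Ding, P. (2020). Sharp bounds on the relative treatment effect for ordinal outcomes. \emph{Biometrics} 76, 664--669.
\item Makarov, G. D. (1982). Estimates for the distribution function of a sum of two random variables when the marginal distributions are fixed. \emph{Theory Probab. Appl.} 26, 803--806.
\item Mandel, M. and Rodan, D. (2026). Bounding causal effects for ordinal outcomes under positive dependence. arXiv:2606.15754.
\item Plackett, R. L. (1965). A class of bivariate distributions. \emph{J. Amer. Statist. Assoc.} 60, 516--522.
\item Senn, C. Y. et al.\ (2015). Efficacy of a sexual assault resistance program for university women. \emph{N. Engl. J. Med.} 372, 2326--2335.
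\end{list}}

\newpage
\setcounter{equation}{0}
\setcounter{section}{0}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thesection}{S\arabic{section}}
\begin{center}{\Large\bf Supporting Information}\end{center}

\section{Overview and notation}

Section \ref{sec:lemmas} contains four lemmas. Sections \ref{sec:proof1}--\ref{sec:proof3} prove the theorems, and Section \ref{sec:proof4} proves the corollaries and remarks.

Write $(X,Y)$ for $(Y_i(1),Y_i(0))$, and call a joint distribution with marginals $F$ and $G$ a coupling. Lemmas \ref{le:scalar}--\ref{le:identity} hold for arbitrary marginals and use the notation of Section \ref{sec:general}. A subscript minus denotes a left limit, and $m(s)=z-d(s)+t(s)$. From the definitions,
\begin{equation}\label{eq:basic}
z-d=n_--p=n-q,\qquad z-z_0\le n,\ n_-\le z+1 .
\end{equation}
For ordinal outcomes all integrals are finite sums, and $n(k-)=z+\Delta_k$, $\alpha(k-)=\alpha_k$, $\alpha(k)=\alpha_{k+1}$, $f(k)=f_k$ and $g(k)=g_k$.

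We use two standard facts of Stieltjes calculus (see Gill and Johansen, 1990). For right-continuous functions of bounded variation, $\dd(uv)=u\,\dd v+v_-\,\dd u$. For a finite measure $\Lambda$ with continuous part $\Lambda^c$ and atoms smaller than one, the function $u(s)=\exp\{-\Lambda^c(-\infty,s]\}\prod_{r\le s}(1-\Lambda\{r\})$ satisfies $\dd u=-u_-\,\dd\Lambda$.

\section{Lemmas and their proofs}\label{sec:lemmas}

\subsection{Lemma \ref{le:scalar} and its proof}

The first lemma treats the scalar equation. Its part (b) exhibits the conserved quantity: the cumulative scaling factors $\alpha$ and $\beta$ satisfy $\alpha\beta+F-G=z$ everywhere.

\begin{lemma}\label{le:scalar}
Fix any $\omega\in(0,1)$. For $z>z_0$, let $B(z)=\alpha(\infty)$ and $\beta=n/\alpha$.
\begin{enumerate}
\item[(a)] Where $pq=0$, we have $t=0$. Where $pq>0$, we have $(d-z)^+<t<\min(p,q)$ and $\partial t/\partial z<0$. In both cases $m>0$ and $tm=\omega(p-t)(q-t)$.
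\item[(b)] We have $B(z)>0$, the functions $\log f$ and $\log g$ are bounded, and
\[
-\dd\alpha=f\,\dd F,\qquad\dd\beta=g\,\dd G .
\]
\item[(c)] $B$ is a continuous, strictly increasing bijection from $(z_0,\infty)$ onto $(0,1)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of (a)]
If $pq=0$, then $z-d>0$ by \eqref{eq:basic}, and \eqref{eq:t} gives $t=0$. If $pq>0$, then $t$ is the only positive root of the quadratic $u(z-d+u)-\omega(p-u)(q-u)$. By \eqref{eq:basic}, $(d-z)^+<\min(p,q)$. The quadratic is negative at the first of these points and positive at the second, so $t$ lies strictly between them and $m>0$. Implicit differentiation gives $\partial t/\partial z=-t/\{m+t+\omega(p+q-2t)\}<0$.
\end{proof}

\begin{proof}[Proof of (b)]
At an atom of $F$, the factor in $\alpha$ is
\begin{equation}\label{eq:factor}
\frac m{n_-}=1-\frac{p-t}{n_-}\in(0,1),\qquad\text{with}\quad\frac{p-t}{n_-}\le\frac p{z-z_0}.
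\end{equation}
Since $\sum p\le1$, the product converges to a positive limit, locally uniformly in $z$. The ratios $t/p$ and $t/q$ are smaller than one. They are bounded by $\omega q/m$ and $\omega p/m$, where $m\ge z-z_0-p$, so they exceed $1/2$ at only finitely many points. With \eqref{eq:basic} and $B(z)\le\alpha\le1$, this shows that $\log f$ and $\log g$ are bounded.

Taking $\dd\Lambda=(1-t/p)\,\dd F/n_-$ gives $\dd\alpha=-f\,\dd F$. The measures $(t/p)\,\dd F$ and $(t/q)\,\dd G$ coincide, because both consist of a mass $t(s)$ at each $s$. The product rule for $n=\alpha\beta$ now gives
\[
\alpha\,\dd\beta=\dd n-\beta_-\,\dd\alpha=\dd G-\dd F+(1-t/p)\,\dd F=(1-t/q)\,\dd G .\qedhere
\]
\end{proof}

\begin{proof}[Proof of (c)]
Continuity follows from locally uniform convergence. The factor \eqref{eq:factor} is strictly increasing in $z$. Indeed, it equals $1-p/n_-$ if $q=0$, and its odds are $m/(p-t)=\omega(q-t)/t$ if $q>0$. The exponential factor is strictly increasing unless $F^c=0$. Hence $B$ is strictly increasing and below one. By \eqref{eq:factor}, $B(z)\ge1-1/(z-z_0)$, so $B(z)\to1$ as $z\to\infty$.

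It remains to show that $B(z)\to0$ as $z\downarrow z_0$. By (b), $\alpha$ decreases from $1$ to $B$, and $\beta$ increases from $z$ to $z/B$. Thus $n(s)/n(r)\ge\alpha(s)/\alpha(r)\ge B$ if $r\le s$, and $n(s)/n(r)\ge\beta(s)/\beta(r)\ge B$ if $s\le r$. Consequently
\[
B(z)\le\frac{\inf n}{\sup n}=\frac{z-z_0}{z+\sup(G-F)},
\]
which tends to zero if $F\ne G$. If $F=G$, then $z_0=0$ and $n\equiv z$. If moreover $F^c\ne0$, the exponential factor tends to zero. Otherwise take any atom. There $p-t=z-m\le z$, so for $z<p$ its factor is $m/z=\omega(p-t)^2/(tz)\le\omega z/(p-z)$, which tends to zero.
\end{proof}

\subsection{Lemma \ref{le:coupling} and its proof}

The second lemma solves the scaling equations.

\begin{lemma}\label{le:coupling}
Fix $\omega\in(0,1)$ and $z>z_0$. Let $b=B(z)$ and
\[
w(x,y)=\frac b{1-b}+1(x>y)+\omega\,1(x=y).
\]
Then $f(x)g(y)w(x,y)$ is the density of a coupling with respect to $F\otimes G$. Under this coupling,
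\[
\pr(X>Y)=\frac{1-T}{1-b}-z,\qquad\pr(X=Y)=\Big(\frac b{1-b}+\omega\Big)\frac T\omega .
\]
\end{lemma}

\begin{proof}
Because $\alpha=\alpha_-m/n_-$, Lemma \ref{le:scalar}(a) gives, at every point,
\begin{equation}\label{eq:diagonal}
\omega fg\,pq=\omega(p-t)(q-t)/m=t .
\end{equation}
By Lemma \ref{le:scalar}(b),
\begin{align*}
\int w(x,y)g(y)\,\dd G(y)&=\frac b{1-b}\Big(\frac zb-z\Big)+\{\beta(x-)-z\}+\omega g(x)q(x)=\beta(x-)+\omega g(x)q(x),\\
\int w(x,y)f(x)\,\dd F(x)&=b+\{\alpha(y)-b\}+\omega f(y)p(y)=\alpha(y)+\omega f(y)p(y).
\end{align*}
Multiplying the first line by $f(x)$ gives $1-t/p+\omega fgq$. This equals one at atoms of $F$ by \eqref{eq:diagonal}. It also equals one $F$-almost everywhere else, since $q$ vanishes off a countable set. In the same way, the second line times $g(y)$ equals one $G$-almost everywhere. So the marginals are $F$ and $G$. Next,
\[
(1-b)\,\pr(X>Y)=\int(\alpha-b)g\,\dd G=(1-T)-b\Big(\frac zb-z\Big),
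\]
which is the first formula. Summing \eqref{eq:diagonal} over the atoms gives the second.
\end{proof}

\subsection{Lemma \ref{le:identity} and its proof}

For $\theta>0$, take $\omega=1/(1+e^\theta)$ and let $z_\theta$ be the unique solution of $B(z)=e^{-2\theta}$. Let $P_\theta$ be the coupling of Lemma \ref{le:coupling}, and define $\gamma_\theta$ and $\rho_\theta$ by \eqref{eq:gamma} and \eqref{eq:rho-general}. Also put $P_0=F\otimes G$, $\gamma_0=\gamma_I$ and $\rho_0=0$. Identity \eqref{eq:identity} below is an instance of the Pythagorean identity of Csisz\'ar (1975).

\begin{lemma}\label{le:identity}
For $\theta\ge0$, we have $\gamma(P_\theta)=\gamma_\theta$ and $I(P_\theta)=\rho_\theta$. Every coupling $P$ with $I(P)<\infty$ satisfies
\begin{equation}\label{eq:identity}
I(P)-\rho_\theta=\KL(P\,\|\,P_\theta)+\theta\{\gamma(P)-\gamma_\theta\}.
\end{equation}
Moreover, for $0\le\theta<\theta'$,
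\begin{equation}\label{eq:increments}
0\le\gamma_{\theta'}-\gamma_\theta\le\theta'-\theta,\qquad
\theta(\gamma_{\theta'}-\gamma_\theta)\le\rho_{\theta'}-\rho_\theta\le\theta'(\gamma_{\theta'}-\gamma_\theta).
\end{equation}
\end{lemma}

\begin{proof}
The claims up to \eqref{eq:identity} are immediate for $\theta=0$. For $\theta>0$, checking the three cases shows that $w(x,y)=e^{\theta\,\sgn(x-y)}/(2\sinh\theta)$. Since $\gamma=2\,\pr(X>Y)+\pr(X=Y)-1$, Lemma \ref{le:coupling} gives
\[
\gamma(P_\theta)=\frac{2(1-T)}{1-e^{-2\theta}}-2z_\theta+\frac T{1-e^{-\theta}}-1=\coth\theta-2z_\theta-(1-\omega)T .
\]
The log density of $P_\theta$ is $\log f(x)+\log g(y)+\theta\,\sgn(x-y)-\log(2\sinh\theta)$, and each term is bounded. Its expectation under $P$ is $I(P)-\KL(P\,\|\,P_\theta)$. Because $P$ has marginals $F$ and $G$, this expectation also equals $\rho_\theta+\theta\{\gamma(P)-\gamma_\theta\}$. This proves \eqref{eq:identity}, and taking $P=P_\theta$ gives $I(P_\theta)=\rho_\theta$.

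Apply \eqref{eq:identity} at $\theta$ with $P=P_{\theta'}$, and at $\theta'$ with $P=P_\theta$. Nonnegativity of the divergences gives the second pair of inequalities in \eqref{eq:increments}. Adding the two identities and using Pinsker's inequality gives
\[
(\theta'-\theta)(\gamma_{\theta'}-\gamma_\theta)=\KL(P_{\theta'}\|P_\theta)+\KL(P_\theta\|P_{\theta'})\ge(\gamma_{\theta'}-\gamma_\theta)^2,
\]
which implies the first pair.
\end{proof}

\subsection{Lemma \ref{le:variational} and its proof}

The last lemma concerns ordinal outcomes. Let
\[
\mathcal C=\{(z,\bm t):\ z\ge z_0,\ \ (d_k-z)^+\le t_k\le\min(p_{k+},p_{+k})\text{ for all }k\},
\]
and let $\bm t_\theta$ be the vector \eqref{eq:t} at $z=z_\theta$.

\begin{lemma}\label{le:variational}
For $\theta>0$, the function $\Psi(z,\bm t)=2\theta z-(\log\omega)\sum_kt_k+K(z,\bm t)$ is minimized over $\mathcal C$ at $(z_\theta,\bm t_\theta)$, and
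\begin{equation}\label{eq:variational}
\Psi(z_\theta,\bm t_\theta)=\rho_\theta-\theta\gamma_\theta+\log(2\sinh\theta).
\end{equation}
In particular, \eqref{eq:rho} and \eqref{eq:rho-general} agree.
\end{lemma}

\begin{proof}
Write $m_k=z-d_k+t_k$ and $n_k=z+\Delta_k=z-d_k+p_{k+}$. For fixed $z>z_0$, $\Psi$ is a sum of convex functions of the separate $t_k$'s. If $p_{k+}p_{+k}=0$, then $t_k=0$ is forced. Otherwise
\[
\frac{\partial\Psi}{\partial t_k}=\log\frac{t_km_k}{\omega(p_{k+}-t_k)(p_{+k}-t_k)},
\]
which vanishes at \eqref{eq:t}. Along these minimizers, the derivative of $\Psi$ in $z$ is $2\theta+\log B(z)$. By Lemma \ref{le:scalar}(c), it is negative before $z_\theta$ and positive after. Points with $z=z_0$ are covered by continuity, because increasing $z$ keeps a point in $\mathcal C$. This proves the first claim.

At the minimizer, \eqref{eq:local} gives
\[
\Psi=2\theta z+\sum_k\Big\{p_{k+}\log\frac{1-t_k/p_{k+}}{n_k}+p_{+k}\log\Big(1-\frac{t_k}{p_{+k}}\Big)+(z-d_k)\log\frac{m_k}{n_k}\Big\}.
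\]
By \eqref{eq:closing}, $z\sum_k\log(m_k/n_k)$ cancels $2\theta z$. Exchanging the order of summation,
\[
\sum_kp_{k+}\log\alpha_k-\sum_lp_{+l}\log\alpha_{l+1}=\sum_j\{\pr(X>j)-\pr(Y\ge j)\}\log\frac{m_j}{n_j}=-\sum_jd_j\log\frac{m_j}{n_j}.
\]
Hence $\Psi=\sum_kp_{k+}\log f_k+\sum_lp_{+l}\log g_l$, and \eqref{eq:variational} follows from \eqref{eq:rho-general}. To obtain \eqref{eq:rho}, substitute \eqref{eq:gamma} into \eqref{eq:variational} and use $\theta(1-\omega)+\log\omega=\ell(\omega)+\ell(1-\omega)$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof1}

The statements about the root are Lemma \ref{le:scalar}(c). The rest takes three steps.

\subsection{Step 1: The upper bound and its sharpness}

If $I(P)\le\rho_\theta$, then \eqref{eq:identity} gives $\theta\{\gamma(P)-\gamma_\theta\}\le-\KL(P\,\|\,P_\theta)$. Thus $\gamma(P)\le\gamma_\theta$, with equality only if $P=P_\theta$. By Lemmas \ref{le:coupling} and \ref{le:identity}, $P_\theta$ is feasible and attains $\gamma_\theta$. Its entries are \eqref{eq:matrix}, so (a) holds. Continuity, monotonicity and the limit as $\theta\to0$ in (b) follow from \eqref{eq:increments}.

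\subsection{Step 2: The limit as $\theta\to\infty$}

We have $d_0\ge0$ and $d_{J-1}\ge0$, and $-\Delta_j\le\min(d_{j-1},d_j)$ for $1\le j\le J-1$. Hence $z_0\le d_{(2)}$. The set $\mathcal C^*$ of pairs $(z,\bm t)$ in \eqref{eq:threshold} is therefore nonempty and compact, and it lies in $\mathcal C$ by \eqref{eq:basic}. On $\mathcal C$,
\begin{equation}\label{eq:linear}
2z+\sum_kt_k\ge2z+\sum_k(d_k-z)^+\ge d_{(1)}+d_{(2)}=1-\gamma^*,
\end{equation}
and both inequalities are equalities exactly on $\mathcal C^*$.

As $\theta\to\infty$, both $-\log\omega$ and $\log(2\sinh\theta)$ equal $\theta+o(1)$. Evaluate $\Psi$ at a point of $\mathcal C^*$ where $K=\rho^*$. Lemma \ref{le:variational} then gives
\[
\rho_\theta+\theta(\gamma^*-\gamma_\theta)\le\rho^*+o(1).
\]
Both terms on the left are nonnegative, the second by \eqref{eq:loose}. Therefore $\gamma_\theta\to\gamma^*$ and $\lim\rho_\theta\le\rho^*$.

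For the reverse inequality, \eqref{eq:gamma} and $\gamma_\theta\ge-1$ give $2z_\theta\le1+\coth\theta$. So $(z_\theta,\bm t_\theta)$ converges along a subsequence to some $(z,\bm t)\in\mathcal C$. Passing to the limit in \eqref{eq:gamma} gives equality in \eqref{eq:linear}, so $(z,\bm t)\in\mathcal C^*$. Passing to the limit in \eqref{eq:rho} gives $\lim\rho_\theta=K(z,\bm t)\ge\rho^*$. This completes (b).

\subsection{Step 3: The threshold}

By \eqref{eq:loose}, $\gamma_U(\rho)\le\gamma^*$ for all $\rho$. If $\rho\ge\rho^*$, every $P_\theta$ is feasible, so $\gamma_U(\rho)\ge\lim\gamma_\theta=\gamma^*$. If $\rho<\rho^*$, part (b) provides $0\le\theta<\theta'$ with $\rho=\rho_\theta<\rho_{\theta'}$. The last inequality in \eqref{eq:increments} then gives $\gamma_U(\rho)=\gamma_\theta<\gamma_{\theta'}\le\gamma^*$. This proves (c).\qed

\section{Proof of Theorem \ref{thm:general}}

The argument for \eqref{eq:loose} shows that $\gamma\le1-d(r)-d(s)$ for all real $r<s$, so $\gamma\le\gamma^*$ for every coupling. Lemmas \ref{le:scalar}--\ref{le:identity} and Steps 1 and 3 apply to arbitrary marginals. It therefore suffices to prove that $\lim\gamma_\theta\ge\gamma^*$.

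Fix $\varepsilon>0$. Choose $s_1<\cdots<s_M$ so that each of the $M+1$ complementary open intervals has probability at most $\varepsilon$ under both $F$ and $G$. Form an ordinal scale with one category for each $s_j$ and two consecutive categories for each interval. Within an interval, record $X$ in the lower category and $Y$ in the upper one. The recorded values $X'$ and $Y'$ satisfy $\sgn(X'-Y')\le\sgn(X-Y)$.

On this scale, the value of $d_k$ at the category of $s_j$ is $d(s_j)$. At either category of an interval $(u,v)$ it is $F(v-)-G(u)$, which is at most $d(s)+2\varepsilon$ for every $s\in(u,v)$. Since each interval contains two distinct points, any two of the $d_k$'s sum to at most $1-\gamma^*+4\varepsilon$. By Theorem \ref{thm:main}(c), some coupling of $X'$ and $Y'$ has relative treatment effect at least $\gamma^*-4\varepsilon$.

Given such $(X',Y')$, draw $X$ and $Y$ independently from $F$ and $G$ conditioned on their recorded categories. The resulting coupling $P$ has $\gamma(P)\ge\gamma^*-4\varepsilon$. Its density takes finitely many values, so $I(P)<\infty$. By \eqref{eq:identity}, $\gamma_\theta\ge\gamma(P)-I(P)/\theta$. Let $\theta\to\infty$ and then $\varepsilon\to0$.\qed

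\section{Proof of Theorem \ref{thm:universal}}\label{sec:proof3}

Interchanging $X$ and $Y$ changes the sign of $\gamma-\gamma_I$, so we need only bound it from above.

\subsection{Proof of part (a)}

Throughout, $X\sim F$, $Y\sim G$ and the uniform variables $V_1,V_0$ on $[0,1]$ are mutually independent. Let $R$ be the given density evaluated at $(X,Y)$. With $H=(F+G)/2$, put
\[
U_1=H(X-)+V_1\{H(X)-H(X-)\},\qquad U_0=H(Y-)+V_0\{H(Y)-H(Y-)\}.
\]
This randomized probability integral transform sends $H$ to the uniform distribution. Hence $U_1$ and $U_0$ have densities $1+\xi$ and $1-\xi$ on $[0,1]$, where $|\xi|\le1$ and $\int\xi=0$. In particular, $U_1\ne U_0$ almost surely, and $E\{\sgn(U_1-U_0)\mid X,Y\}=\sgn(X-Y)$.

Let $C=(U_1-U_0)\bmod1$, so that $1-2C=\sgn(U_1-U_0)-2(U_1-U_0)$ almost surely. Because $E(R\mid X)=E(R\mid Y)=1$,
\[
\gamma-\gamma_I=E\{(R-1)\,\sgn(U_1-U_0)\}=E\{(R-1)(1-2C)\}.
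\]
Extend $\xi$ periodically, and let $\widehat\xi_j$ be its Fourier coefficients. The density of $C$ at $u$ is
\[
1-\int_0^1\xi(u+v)\xi(v)\,\dd v=1-\sum_{j\ne0}|\widehat\xi_j|^2\cos(2\pi ju),
\]
where the series converges absolutely. This density is symmetric about $1/2$, so $E(1-2C)=0$. For $0\le a\le1$,
\[
\int_0^a(a-u)\cos(2\pi ju)\,\dd u=\frac{1-\cos(2\pi ja)}{(2\pi j)^2}\ge0,
\]
and hence $E(a-C)^+\le a^2/2$. Any event $A$ of probability $a$ therefore satisfies
\[
E\{(1-2C)1_A\}\le a(1-2a)+2E(a-C)^+\le a(1-a).
\]
Taking $A=\{R>v\}$ and integrating over $v$,
\[
\gamma-\gamma_I=E\{R(1-2C)\}\le\int_0^\infty\pr(R>v)\,\pr(R\le v)\,\dd v=\tfrac12E|R-R'|.
\]

For sharpness, let $h$ be a nonincreasing function on $(0,1)$ that maps a uniform variable to the prescribed distribution of $R$. The density $h\{(x-y)\bmod1\}$ on the unit square has uniform marginals. For these marginals $C$ is uniform, and each event $\{R>v\}$ is almost surely of the form $\{C<a\}$. All the inequalities above are then equalities. This also shows that $\frac12E|R-R'|=\int_0^1(1-2u)h(u)\,\dd u$.

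\subsection{Proof of part (b)}

Since $I$ is finite, the density exists, and the function $h$ above satisfies $\int h\log h=I$. Its divergence from the density proportional to $e^{\theta(1-2u)}$ is nonnegative, so
\[
\theta\int_0^1(1-2u)h(u)\,\dd u\le I+\log\frac{\sinh\theta}\theta .
\]
With (a), this gives the first inequality in \eqref{eq:universal}. The second follows from $\sinh\theta\le\theta e^{\theta^2/6}$ at $\theta=(6\rho)^{1/2}$.

If $F=G$ is continuous, then $\gamma_I=0$, and Remark \ref{rem:continuous} gives
\[
z_\theta=\frac1{2\theta},\qquad\gamma_\theta=\coth\theta-\frac1\theta,\qquad\rho_\theta=\theta\gamma_\theta-\log\frac{\sinh\theta}\theta .
\]
Here $\rho_\theta$ takes every positive value, and $P_\theta$ attains the first bound at $\rho=\rho_\theta$. As $\theta\to0$, we have $\gamma_\theta\sim\theta/3$ and $\rho_\theta\sim\theta^2/6$, so $\gamma_\theta^2/\rho_\theta\to2/3$. Finally, group both outcomes into $J$ equally likely categories. This keeps $\gamma_I=0$ and does not increase $I$. It changes $\gamma$ by $O(1/J)$, because $P_\theta$ has a bounded density.\qed

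\section{Proofs of the corollaries and remarks}\label{sec:proof4}

\begin{proof}[Proof of Corollary \ref{cor:lower}]
Transposing $\bm P$ interchanges the marginals, preserves $I$ and changes the sign of $\gamma$. The feasible set in \eqref{eq:program} is compact and convex, and $\gamma$ is linear, so its image is a closed interval.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:clt}]
With positive marginal probabilities, each $t_k$ is smooth, and the proof of Lemma \ref{le:scalar} gives $B'(z)>0$. By the implicit function theorem, $P_\theta$ is a smooth function of $\theta$ and the marginals. For any variation of these arguments, \eqref{eq:matrix} gives
\begin{equation}\label{eq:differential}
\dd I=\sum_{k,l}\log\frac{p_{kl}}{p_{k+}p_{+l}}\,\dd p_{kl}=\theta\,\dd\gamma+\sum_k\log f_k\,\dd p_{k+}+\sum_l\log g_l\,\dd p_{+l}.
\end{equation}
Also by \eqref{eq:matrix}, $\partial p_{kl}/\partial\theta=p_{kl}\{u_k+v_l+\sgn(k-l)\}$ for some numbers $u_k,v_l$. This array has zero row and column sums, so
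\[
\partial\gamma_\theta/\partial\theta=\sum_{k,l}p_{kl}\{u_k+v_l+\sgn(k-l)\}^2 .
\]
The sum is positive, because $\sgn(k-l)$ is not additive on rows $\{1,2\}$ and columns $\{0,1\}$. By \eqref{eq:differential}, $\partial\rho_\theta/\partial\theta>0$. Hence $\rho_\theta=\rho$ defines $\theta$ as a smooth function of nearby marginals, and $\gamma_U(\rho)=\gamma_\theta$ there by Theorem \ref{thm:main}(a). Setting $\dd I=0$ in \eqref{eq:differential} gives the differential of $\gamma_U(\rho)$. The delta method for two multinomial samples completes the proof.
\end{proof}

\begin{proof}[Proof of Remark \ref{rem:weights}]
The stated $\omega$ lies in $(0,1)$, and $\log w(x,y)$ equals $\theta\{1(x>y)-\kappa1(x<y)\}$ plus a constant. The proof of \eqref{eq:identity} and the argument for (a) in Step 1 apply with this score in place of $\sgn(x-y)$.
\end{proof}

\begin{proof}[Proof of Remark \ref{rem:continuous}]
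Here $t=0$, $f=\alpha/n$, $g=1/\alpha$ and $\dd\log\alpha=-\dd F/n$, which gives the formulas for $\theta$ and $\gamma_\theta$. Integration by parts gives
\[
\int\log\alpha\,\dd(F-G)=\int\frac{F-G}n\,\dd F=\int\frac{z-n}n\,\dd F=2\theta z-1 .
\]
Substituting into \eqref{eq:rho-general} yields the formula for $\rho_\theta$. Ties have probability zero when $I<\infty$, so $\pr(X\le Y)=(1-\gamma)/2$. By Lemma \ref{le:scalar}(c), $\theta\to\infty$ as $z\downarrow z_0$, which gives the stated limit.
\end{proof}

\end{document}
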